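\documentclass[preprint,12pt,authoryear]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,booktabs,tabularx}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Exp}{\mathrm{Exp}}

\begin{document}
\begin{frontmatter}

\title{Limits of Partial Path Interception: Tight Treewidth Bounds under
Formula-SAT Hardness, and Approximation below the Square Root}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In partial path interception (PPI), one deletes a cheapest vertex set that
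separates \(t\) of the \(n\) terminals of a DAG from its sink. Xu gave a
\(3^w|I|^{O(1)}\)-time algorithm for a tree decomposition of width \(w\), and
an \(\widetilde O(\sqrt n)\)-approximation. We ask how far each can be improved.
Suppose that satisfiability of size-\(s\) formulas on \(m\) variables has no
\((2-\delta)^ms^{O(1)}\)-time algorithm for any \(\delta>0\). We prove that the
base three is then optimal, even for unit costs, depth three, and terminal
out-degree at most two. At depth two the optimal base is two.
The construction also shows, under the same assumption, that base two is
optimal for unweighted Minimum Bisection.
The approximation ratio, by contrast, can be improved. We give randomized
polynomial-time algorithms with ratio \(O(n^{1/3}\log n)\) on all DAGs and
\(O(h\,n^{1/4+\varepsilon})\) at depth \(h\), for every fixed \(\varepsilon>0\).
Thus the exponent \(1/4\) in the known lower bound, which assumes the
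Hypergraph Dense-vs-Random conjecture, cannot be raised at depth
\(n^{o(1)}\). For unrestricted depth a gap between \(1/4\) and \(1/3\) remains.
\end{abstract}

\begin{keyword}
Partial path interception \sep treewidth \sep conditional lower bounds \sep
minimum bisection \sep approximation algorithms
\end{keyword}
\end{frontmatter}

\section{Introduction}

A cache of intermediate results can keep a query derivable after some of
its premises are lost. For conjunctive derivations and independent losses,
\citet{xu} showed that the success probability depends only on how many
premises still have a cache-free path to the query. A cheapest reliable cache
therefore solves
\[
  \min\{c(S):|\Exp(S)|\le N^*\},
\]
where \(\Exp(S)\) is the set of those premises. This is \emph{partial path
interception} (PPI), a minimum cut problem with one counting constraint.

\subsection{Problem and contributions}

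Xu solves PPI by a dynamic program with three states per bag vertex. He
approximates it within \(\widetilde O(\sqrt n)\) by submodular optimization,
and transfers a conditional \(n^{1/4-\varepsilon}\) lower bound from minimum
union. We prove the following about the room left in these results.

\begin{enumerate}[leftmargin=6mm]
\item \emph{The optimal treewidth base.}
Unless formula satisfiability can be solved exponentially faster than by
exhaustive search, unit-cost PPI at depth \(d\in\{2,3\}\) has no
\((d-\varepsilon)^w|I|^{O(1)}\)-time algorithm (Theorem~\ref{thm:tw}).
Both bounds are attained, so the optimal base is two at depth two and three
from depth three onward.

\item \emph{Minimum Bisection.}
Under the same assumption, Minimum Bisection in simple unweighted graphs has
no \((2-\varepsilon)^w|I|^{O(1)}\)-time algorithm (Corollary~\ref{cor:bis}).

\item \emph{The limit of approximation hardness.}
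Weighted PPI has randomized approximations with ratio \(O(n^{1/3}\log n)\) in
general and \(O(h\,n^{1/4+\varepsilon})\) at depth \(h\)
(Theorem~\ref{thm:apx}). The square root is thus never the right exponent, and
at depth \(n^{o(1)}\) Xu's conditional lower bound has the best possible one.
\end{enumerate}

The obstacle to the lower bound is submodularity. Treewidth reductions
usually rely on gadgets that choose exactly one of several options. A cut
gadget cannot do this, since the union and intersection of two of its optimal
solutions are again optimal. We obtain all choices at once from the single
budget constraint, and then let cut gadgets evaluate a formula on them. To
reach base three, each bag vertex carries two nested bits. Its in-neighbors
read one bit and its out-neighbors read the other.

\subsection{Related work}

\paragraph*{Tight bounds for treewidth}
Encoding blocks of variables by blocks of bag vertices is due to
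\citet{lms}. Minimum Bisection is solvable in time \(2^w|I|^{O(1)}\)
\citep{jkls}, and \citet{hks} give a matching SETH bound for bisection
problems. To our knowledge, that bound comes from Max Cut and does not cover
minimization with nonnegative weights. We use the closure form of minimum cut
\citep{picard}. Evaluating a circuit through geometrically decreasing weights
goes back to \citet{gss}.

\paragraph*{Hardness assumptions}
Recent subexponential algorithms for fixed-width SAT refute ETH and
fixed-width SETH, and we use neither. Whether exhaustive search is optimal for
CNF formulas of unbounded width remains open \citep{kpsxz}. Our assumption is
implied by that hypothesis. \citet{lampis} develops formula- and circuit-based
assumptions of this kind for width parameters.

\paragraph*{Approximation}
Xu's ratio uses the algorithm of \citet{sf}, which is essentially optimal in
the value-oracle model. For minimum union, a depth-two special case of PPI,
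\citet{cdm} give ratio \(O(n^{1/4+\varepsilon})\) and a matching conditional
lower bound. Our sampling step adapts the ``hair'' step of their algorithm and
of \citet{bccfv}. We replace fixed neighborhoods by flows that are recomputed
at each step. We know of no earlier exponent below \(1/2\) for general PPI.

\subsection{Organization}

Section~\ref{sec:model} fixes notation and assumptions.
Section~\ref{sec:tw} proves the treewidth bounds, and Section~\ref{sec:apx}
treats approximation. Section~\ref{sec:end} lists what remains open.

\section{Model and Preliminaries}
\label{sec:model}

\begin{definition}[PPI; \citealp{xu}]
The input is a DAG \(G\) with sink \(q\), a set of terminals, nonnegative
rational costs \(c\) on \(V(G)\setminus\{q\}\), and an integer \(N^*\ge0\).
A \emph{cache} is a set \(S\subseteq V(G)\setminus\{q\}\). It \emph{blocks} a
vertex if every path from that vertex to \(q\) meets \(S\). We seek a cheapest
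cache for which the set \(\Exp(S)\) of unblocked terminals has size at most
\(N^*\). The decision version has a budget \(\theta\).
\end{definition}

Write \(n=|\Exp(\varnothing)|\), and call \(t=(n-N^*)^+\) the \emph{demand}.
Let \(g(Y)\) be the least cost of a cache blocking all of \(Y\), and let
\(|I|\) be the input size. The \emph{depth} is the largest number of arcs on a
path to \(q\). An instance is \emph{canonical} if all vertices reach \(q\) and
the terminals, then called \emph{leaves}, are exactly the sources. Treewidth
refers to the underlying undirected graph, and a decomposition is always
supplied.

\begin{assumption}[Formula-SAT hardness]
\label{ass:f}
For no \(\delta>0\) can satisfiability of \(\{\wedge,\vee,\neg\}\)-formulas
with \(m\) variables and size \(s\) be decided in time
\((2-\delta)^ms^{O(1)}\).
\end{assumption}

We use the theorem of \citet{spira} that a formula of size \(s\) can be
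converted in polynomial time into an equivalent one with binary
\(\wedge,\vee\) nodes, literals at the leaves, and depth \(O(\log s)\).

HDvR denotes the Hypergraph Dense-vs-Random conjecture, read for randomized
algorithms. It excludes polynomial-time ratio \(n^{1/4-\varepsilon}\) for
minimum union with \(n\) sets \citep{cdm}, and hence for depth-two PPI
\citep{xu}. None of our proofs uses it.

\section{The Optimal Dependence on Treewidth}
\label{sec:tw}

\begin{theorem}[Treewidth lower bound]
\label{thm:tw}
Let \(d\in\{2,3\}\) and \(\varepsilon\in(0,1)\). Under
Assumption~\ref{ass:f}, PPI with a tree decomposition of width \(w\) cannot be
decided in time \((d-\varepsilon)^w|I|^{O(1)}\). This holds for canonical
unit-cost instances of depth \(d\) with leaf out-degree at most two.
\end{theorem}

Xu's algorithm matches the case \(d=3\) at every depth. The case \(d=2\) is
matched as follows.

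\begin{proposition}[Two states suffice at depth two]
\label{prop:two}
Weighted canonical PPI of depth two is solvable in time \(2^w|I|^{O(1)}\).
\end{proposition}

\begin{proof}
Label the vertices by \(0\) and \(1\), with \(q\) labeled \(0\). An
intermediate vertex has label \(1\) if it is cached. A leaf may have label
\(1\) only if all its out-neighbors do, which is a separate condition on each
arc. A leaf labeled \(0\) is either cached or counted as exposed. The cheapest
such configuration with count at most \(N^*\) costs \(\OPT\).

On a nice tree decomposition, store the least cost for each bag labeling and
count. Charge cost and count when a vertex is forgotten, and make the choice
for a leaf labeled \(0\) at that moment. A join node combines equal labelings
and adds their counts.
\end{proof}

\subsection{Circuits as Closure Problems}

A node set \(Z\) of a digraph is \emph{closed} if no arc leaves it. Consider a
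monotone circuit with input set \(B\) in which each gate \(z\) has a positive
integer \emph{bias} \(\beta(z)\). Its \emph{closure digraph} has an arc from
each AND gate to each of its operands, and an arc to each OR gate from each of
its operands. We say that these arcs belong to the gate. AND gates have weight
\(\omega=+\beta\) and OR gates have weight \(\omega=-\beta\). Inputs may have
any weights. For \(X\subseteq B\), let \(\mathrm{ev}(X)\) consist of \(X\) and
the gates that are true on input \(X\).

\begin{lemma}[Optimal closed sets evaluate the circuit]
\label{lem:gates}
Suppose that the bias of each gate exceeds the total bias of the other gates
that depend on it, directly or indirectly. Then \(\mathrm{ev}(X)\) has maximum
weight among the closed sets \(Z\) with \(Z\cap B=X\).
\end{lemma}

\begin{proof}
The set \(\mathrm{ev}(X)\) is closed. Suppose a maximizer \(Z\) differs from
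it, and let \(z\) be the first gate in evaluation order where they differ. The
operands of \(z\) are correct and \(Z\) is closed. So \(z\) is either a true
AND gate outside \(Z\) or a false OR gate inside \(Z\). Correcting it gains
\(\beta(z)\).

Now recompute from their operands, in order, all gates that depend on \(z\).
This loses less than \(\beta(z)\). The arcs belonging to \(z\) and to the
recomputed gates are respected. Every other gate keeps its value and the values
of its operands. The new set is closed and heavier, a contradiction.
\end{proof}

\subsection{Encoding a Formula with One Counting Constraint}

Fix \(d\in\{2,3\}\) and a positive multiple \(\ell\) of six. Put
\[
  p=\Bigl\lfloor\log_2\frac{\ell!}{((\ell/d)!)^d}\Bigr\rfloor,
  \qquad k=\ell\lceil m/p\rceil .
\]
For \(d=2\), let \(B=\{a_1,\dots,a_k\}\). For \(d=3\), let
\(B=\{a_1,b_1,\dots,a_k,b_k\}\). A set is \emph{nested} if it contains \(a_i\)
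whenever it contains \(b_i\); for \(d=2\) every set is nested.

\begin{lemma}[Formula encoding]
\label{lem:enc}
From a formula \(F\) of size \(s\) on \(m\le s\) variables, one can compute in
polynomial time a digraph \(H\) with \(B\subseteq V(H)\), polynomially bounded
integer weights \(\omega\), and a polynomially bounded integer \(\Omega\) with
the following properties. Call \(Z\) a \emph{witness} if it is closed,
\(|Z\cap B|=|B|/2\), and \(\omega(Z)\ge\Omega\).
\begin{enumerate}[label=\textup{(\roman*)}]
\item If a witness exists, then \(F\) is satisfiable. If \(F\) is satisfiable,
then a nested witness exists.
\item No arc has its head in \(B\), and \(\omega\ge0\) on \(B\).
\item The graph \(H-B\) comes with a tree decomposition of width \(O_\ell(1)\).
\end{enumerate}
The degrees of the polynomials depend only on \(\ell\).
\end{lemma}

\begin{proof}
\emph{Patterns.}
Split the indices \(1,\dots,k\) into blocks of size \(\ell\), and assign at
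most \(p\) variables to each block. The \(a\)-inputs of a block form a
\emph{class}, and so do its \(b\)-inputs. Each class \(J\) has a target
\(\tau_J\). For \(d=2\) it is \(\ell/2\). For \(d=3\) it is \(2\ell/3\) for
\(a\)-classes and \(\ell/3\) for \(b\)-classes. The targets sum to
\(r:=|B|/2\).

A \emph{pattern} of a block is a subset of its inputs that meets each of its
classes in the target number of elements. All patterns have the same size, and
at least \(2^p\) of them are nested. Map the patterns of each block to
assignments of its variables so that every assignment has a nested preimage.
Call \(X\subseteq B\) \emph{balanced} if it meets every block in a pattern.
Such a set encodes an assignment, and we write \(F(X)\in\{0,1\}\) for the value
of \(F\) there.

\smallskip\noindent\emph{The evaluation circuit.}
Apply Spira's theorem. For each leaf of the resulting formula, take the block
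of its variable and create three layers:
\begin{itemize}
\item a unary OR gate copying each input of the block;
\item for each pattern, the AND of the copies of its members;
\item two OR gates, named \(0\) and \(1\), each collecting the patterns that
give the literal that value.
\end{itemize}
For each inner node create two layers. The first has four AND gates, one for
each pair of values of the two children. The second has two OR gates, named
\(0\) and \(1\), which collect these pairs according to the value of the node.
A final layer consists of one unary AND gate reading gate \(1\) of the root.

The layers form a tree of depth \(O(\log s)\) rooted at the final layer, and
each layer feeds only its parent. Let \(L=O_\ell(1)\) be the largest layer size.
Give bias \((L+1)^j\) to the gates at distance \(j\) from the final layer. The
condition of Lemma~\ref{lem:gates} holds because
\(\sum_{i<j}L(L+1)^i<(L+1)^j\). Let \(A\) be the sum of all these biases; it is
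polynomial in \(s\).

On a balanced input, exactly half of each copy layer is true. Every other
layer except the final one has exactly one true gate, because no pattern
contains another. Hence the true gates of this circuit have total weight
\begin{equation}
  \Omega_0+F(X),\label{eq:eval}
\end{equation}
where \(\Omega_0\ge-A\) is computable and independent of \(X\). On any input
they have total weight at most \(A\).

\smallskip\noindent\emph{The balancing circuit.}
Put \(T=2A+1\). For each unordered pair of inputs from different classes, add
unary OR copies of both, with bias \(3T\), and the AND of the two copies, with
bias \(2T\). The condition of Lemma~\ref{lem:gates} still holds. Give an input
in class \(J\) the weight \(2T\tau_J\), plus \(3T\) for each pair containing
it. The second term cancels the weights of these copies.

Let \(|X|=r\) and \(n_J=|X\cap J|\). The inputs in \(X\) and the true balancing
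gates together weigh
\begin{equation}
  2T\sum_J\tau_Jn_J+2T\sum_{J<J'}n_Jn_{J'}
  =\Omega_1-T\sum_J(n_J-\tau_J)^2,\label{eq:bal}
\end{equation}
where \(\Omega_1=T(r^2+\sum_J\tau_J^2)\).

\smallskip\noindent\emph{Verification.}
Let \(H\) be the closure digraph of both circuits, and put
\(\Omega=\Omega_1+\Omega_0+1\). By Lemma~\ref{lem:gates}, it suffices to
consider the sets \(\mathrm{ev}(X)\) with \(|X|=r\). If \(X\) is unbalanced,
then \eqref{eq:bal} bounds the weight by \(\Omega_1-T+A<\Omega\). If \(X\) is
balanced, then \eqref{eq:eval} shows that the weight reaches \(\Omega\) exactly
when \(F(X)=1\). This proves (i).

Only OR gates read inputs, which gives (ii). For (iii), use one bag for each
layer together with its parent, and one bag for each three-gate balancing
gadget.
\end{proof}

\subsection{Realization with Unit Costs}

For \(d=3\), putting all of \(B\) into every bag would give width about
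\(2k\). We avoid this by letting the DAG vertex \(a_i\) enforce the arcs that
leave \(b_i\).

\begin{proof}[Proof of Theorem~\ref{thm:tw}]
Take \((H,\omega,\Omega)\) from Lemma~\ref{lem:enc}. Put \(r=|B|/2\),
\(D=|V(H)|\), and \(W=D+1\).

\smallskip\noindent\emph{Turning the input count into a budget.}
For each input \(x\), add \(W\) \emph{clones} \(x'\) with arcs \(x\to x'\) and
\(x'\to x\). Also add \(D\) isolated nodes. All new nodes have weight zero. Call
the result \(H^+\). A node is \emph{plain} if it is not one of the \(b_i\), and
an arc is \emph{plain} if its tail is. Let \(\mu(Z)\) be the number of plain
nodes in \(Z\), and set
\[
  \theta=Wr+D.
\]
A closed set of \(H^+\) has \(\mu(Z)=W|Z\cap B|+e\) with \(0\le e\le2D\). So
\(\mu(Z)=\theta\) forces \(|Z\cap B|=r\). Conversely, a witness extends by
clones and isolated nodes to a closed set of \(H^+\) with \(\mu=\theta\) and
the same weight.

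\smallskip\noindent\emph{The DAG.}
The non-leaf vertices of \(G\) are \(q\) and the nodes of \(H^+\). For \(d=2\),
each node has an arc to \(q\). For \(d=3\), the vertex \(a_i\) instead has arcs
to \(b_i\) and to every out-neighbor of \(b_i\) in \(H^+\); each other node has
an arc to \(q\). By Lemma~\ref{lem:enc}(ii), no \(a_j\) is among those
out-neighbors. Put
\[
  M=\|\omega\|_1+|\Omega|+1,\qquad C=M\,|V(H^+)|+\theta,
\]
and add these leaves:
\begin{itemize}
\item for each plain arc \((x,y)\), \(M\) leaves with out-neighbors \(x\) and
\(y\);
\item for each plain node \(x\), \(C+\omega(x)-M\deg^+_{H^+}(x)\ge1\) leaves
with the single out-neighbor \(x\);
\item for each \(b_i\), \(\omega(b_i)\ge0\) leaves with the single out-neighbor
\(b_i\).
\end{itemize}
All costs are one. The instance is canonical, has polynomial size and depth
\(d\), and has leaf out-degree at most two.

For \(Z\subseteq V(H^+)\), let \(\nu(Z)\) be the number of plain arcs leaving
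\(Z\). The number of leaves with all out-neighbors in \(Z\) is
\begin{equation}
  C\mu(Z)+\omega(Z)-M\nu(Z).\label{eq:count}
\end{equation}
We take budget \(\theta\) and demand \(t=C\theta+\Omega\). Applying
\eqref{eq:count} to \(V(H^+)\) shows that \(N^*=n-t\) is nonnegative.

\smallskip\noindent\emph{Completeness.}
If \(F\) is satisfiable, extend a nested witness to a closed set \(Z\) of
\(H^+\) with \(\mu(Z)=\theta\). Put \(S=Z\setminus\{a_i:b_i\in Z\}\). Since
\(Z\) is nested, \(|S|=\theta\). Since \(Z\) is closed, each omitted \(a_i\) has
all its \(G\)-out-neighbors in \(S\). Thus \(S\) blocks all of \(Z\), and by
\eqref{eq:count} it blocks at least \(t\) leaves.

\smallskip\noindent\emph{Soundness.}
Let \(S\) have size at most \(\theta\) and block at least \(t\) leaves. Let
\(Z\) be the set of blocked nodes of \(H^+\). Map each plain node of \(Z\) to
itself if it lies in \(S\). Any other plain node of \(Z\) is some \(a_i\) with
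all its \(G\)-out-neighbors in \(S\); map it to \(b_i\). This is an injection
into \(S\), so \(\mu(Z)\le\theta\).

If \(\mu(Z)\le\theta-1\), then the number of blocked leaves, including cached
ones, is at most
\[
  C(\theta-1)+\|\omega\|_1+\theta<t.
\]
Hence \(\mu(Z)=\theta\), and the injection is onto \(S\). In particular, \(S\)
contains no leaf. Each \(b_i\in Z\) lies in \(S\), so it is the image of
\(a_i\). All out-neighbors of \(b_i\) in \(H^+\) are then in \(Z\).

Finally, \eqref{eq:count} gives \(\omega(Z)-M\nu(Z)\ge\Omega\). This forces
\(\nu(Z)=0\) and \(\omega(Z)\ge\Omega\). So \(Z\) is closed in \(H^+\), its
restriction to \(H\) is a witness, and \(F\) is satisfiable.

\smallskip\noindent\emph{Width and running time.}
Delete \(q,a_1,\dots,a_k\) from \(G\). All remaining arcs start at leaves, and
the only plain arcs at \(b_i\) come from its clones. The remaining graph is
therefore obtained from a disjoint union of \(H-B\), stars, and isolated
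vertices by replacing edges with parallel two-edge paths and adding pendant
vertices. It has a decomposition of width \(O_\ell(1)\). Adding the deleted
vertices to all bags gives
\[
  w=k+O_\ell(1)=(\ell/p)\,m+O_\ell(1).
\]
As \(\ell\to\infty\), we have \(p/\ell\to\log_2d\). Fix \(\ell\) with
\((d-\varepsilon)^{\ell/p}<2\). An algorithm running in time
\((d-\varepsilon)^w|I|^{O(1)}\) would then contradict Assumption~\ref{ass:f}.
\end{proof}

\begin{remark}[Pathwidth]
The tree of layers has depth \(O(\log s)\), so the instances also have path
decompositions of width \(k+O_\ell(\log s)\). The extra term costs a polynomial
factor. Theorem~\ref{thm:tw} therefore holds for pathwidth as well.
\end{remark}

\subsection{Minimum Bisection}

\begin{corollary}[Base two is optimal for Minimum Bisection]
\label{cor:bis}
Under Assumption~\ref{ass:f}, Minimum Bisection in simple unweighted graphs has
no \((2-\varepsilon)^w|I|^{O(1)}\)-time algorithm for any
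\(\varepsilon\in(0,1)\).
\end{corollary}

\begin{proof}
Use Lemma~\ref{lem:enc} with \(d=2\), and define \(M\) as above. Let \(\nu(Z)\)
count the arcs of \(H\) leaving \(Z\), and let \(\partial(Z)\) count those with
exactly one end in \(Z\). With
\(\gamma(x)=M(\deg^+(x)-\deg^-(x))-\omega(x)\), we have
\[
  \mathcal E(Z):=2M\nu(Z)-\omega(Z)=M\partial(Z)+\gamma(Z).
\]
Moreover, \(\mathcal E(Z)\le-\Omega\) exactly when \(Z\) is closed and
\(\omega(Z)\ge\Omega\).

Replace each arc by \(M\) two-edge paths, and add two anchors \(u_1,u_0\). Join
each node \(x\) by \(|\gamma(x)|\) two-edge paths to \(u_0\) if
\(\gamma(x)>0\), and to \(u_1\) otherwise. Put
\(\Gamma=\sum_x(-\gamma(x))^+\). Among the cuts that separate the anchors and
whose \(u_1\)-side meets \(V(H)\) in \(Z\), the smallest has size
\(\mathcal E(Z)+\Gamma\).

Let this graph have \(D\) vertices, and put \(\theta=\Gamma-\Omega\) and
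\(W=D+|\theta|+1\). Attach \(W\) pendant vertices to each of the \(k\) inputs
and \(W(k+1)\) to each anchor. Add \(D\) isolated vertices. Each side of a
bisection now has \(D+W(3k/2+1)\) vertices.

A witness gives a bisection of size at most \(\theta\): keep the pendant
vertices with their neighbors, and balance with the isolated vertices.
Conversely, take a bisection of size at most \(\theta\). Suppose its
\(u_1\)-side has \(j\) anchors and \(i\) inputs. At most \(\theta\) pendant
vertices are separated from their neighbors, so
\[
  W\,\bigl|j(k+1)+i-(3k/2+1)\bigr|\le D+|\theta|<W.
\]
Hence \(j=1\) and \(i=k/2\), and the nodes of \(H\) on that side form a witness.

Deleting the inputs and anchors leaves treewidth \(O_\ell(1)\). The running
time argument of Theorem~\ref{thm:tw} now applies.
\end{proof}

\section{The Limit of Approximation Hardness}
\label{sec:apx}

\begin{theorem}[Approximation below the square root]
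\label{thm:apx}
Weighted PPI has randomized polynomial-time algorithms that always return a
feasible cache and, with probability at least \(2/3\), achieve ratio
\begin{enumerate}[label=\textup{(\alph*)}]
\item \(O(n^{1/3}\log n)\) on arbitrary DAGs;
\item \(O(h\,n^{1/4+\varepsilon})\) on DAGs of depth \(h\), for each fixed
\(\varepsilon>0\).
\end{enumerate}
\end{theorem}

\subsection{Batches and Flow Sampling}

Assume \(n\ge2\). The case \(\OPT=0\) is detected by caching all zero-cost
vertices. Otherwise we try polynomially many powers of two, one of which
satisfies \(\OPT\le\Lambda\le2\,\OPT\). Fix an optimal cache \(S^*\) and a
target \(\rho\ge1\).

The algorithm works in rounds. In a round, \(U\) is the set of initially
exposed terminals not yet removed, and \(t\ge1\) is the residual demand. For the
analysis, fix a set \(Y^*\) of \(t\) members of \(U\) blocked by \(S^*\), and
call them \emph{good}. Put
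\[
  \kappa=t/\rho,\qquad \eta=\Lambda/\kappa,\qquad
  \lambda=\lceil n/t\rceil\le2n/t.
\]

\begin{definition}[Routable batch]
A \emph{batch} is a set \(Q\subseteq U\) with \(|Q|\le t\). It is
\emph{routable} if each \(y\in Q\) can send a flow \(f_y\) of value \(\eta\) to
\(q\) so that \(\sum_{y\in Q}f_y(v)\le c(v)\) for all \(v\ne q\). Here
\(f_y(v)\) is the amount on paths containing \(v\).
\end{definition}

Each good terminal in a routable batch satisfies
\begin{equation}
  \sum_{v\in S^*}f_y(v)\ge\eta.\label{eq:cross}
\end{equation}
Thus \emph{a routable batch contains at most \(\kappa\) good terminals}.

One maximum-flow computation either routes a batch \(Q\) or returns, from a
minimum cut, a nonempty \(Y\subseteq Q\) with
\(g(Y)<\eta|Y|=\rho\Lambda|Y|/t\). In the second case the round ends: we buy a
separator for \(Y\), remove \(Y\) from \(U\), and lower \(t\) by \(|Y|\). The
total cost over all rounds is at most \(\rho\Lambda(1+\ln n)\).

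It therefore suffices to find a non-routable batch with inverse-polynomial
probability. Success can be checked, so we repeat each attempt polynomially
often and abandon \(\Lambda\) if all attempts fail. We output the cheapest cache
found, or the set of all terminals if none is found. Below, every batch formed
is tested, and the attempt continues only if all of them are routable.

Put \(\bar c(v)=\min\{c(v),\eta t\}\); the flow of a batch respects these
capacities too. Given disjoint routable batches, a \emph{sample at \(v\)}
picks at most one terminal from each batch, choosing \(y\) with probability
\(f_y(v)/\bar c(v)\). The sample is empty if \(\bar c(v)=0\).

\begin{lemma}[Selection]
\label{lem:sel}
Give the good terminals in the batches nonnegative weights of total \(u\). A
sample at a uniformly random vertex \(v\ne q\) has weight at least
\(u/(2\kappa)\) with probability at least \(1/(2n|V(G)|)\).
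\end{lemma}

\begin{proof}
Assume \(u>0\), and let \(e_v\) be the expected weight of a sample at \(v\). By
\eqref{eq:cross}, \(\sum_{v\in S^*}\bar c(v)e_v\ge\eta u\). Since
\(\bar c(S^*)\le\Lambda\), some \(v\) has \(e_v\ge u/\kappa\). The weight never
exceeds \(u\), so at this \(v\) it is at least \(u/(2\kappa)\) with probability
at least \(1/(2\kappa)\ge1/(2n)\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}(a)]
Take \(\rho=4n^{1/3}\) and split \(U\) into at most \(\lambda\) batches. If all
are routable, then \(\kappa\ge1\) and \(t\le\lambda\kappa\). These give
\(\rho\le t\le2n/\rho\). With the probability in Lemma~\ref{lem:sel}, a sample
has at least \(\rho/2\) good terminals among at most \(\lambda\). Split it into
at most \(\lceil\lambda/t\rceil\) batches. If they were all routable, then
\[
  \frac\rho2\le\kappa\Bigl(1+\frac\lambda t\Bigr)
  =\frac{t+\lambda}\rho\le\frac{4n}{\rho^2}=\frac\rho{16},
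\]
which is false.
\end{proof}

\subsection{Bounded Depth}

Put \(\sigma=16h\). Short paths let us sample at many vertices at once.

\begin{lemma}[Grouping]
\label{lem:grp}
From disjoint routable batches one can draw, in polynomial time, disjoint
groups of terminals, each with at most one terminal per batch, with the
following property. For any set \(X\) of good terminals in the batches, with
probability at least \(1/\sigma\), some set of at most \(4\kappa\) groups
contains at least \(|X|/\sigma\) members of \(X\).
\end{lemma}

\begin{proof}
Perform \(t\) independent trials at each vertex \(v\ne q\). A trial is active
with probability \(\bar c(v)/(2h\eta t)\), and then takes a sample at \(v\). Its
group consists of the terminals picked by it and by no other trial.

A trial at \(v\) picks \(y\) with probability \(f_y(v)/(2h\eta t)\). Each path
has at most \(h\) vertices other than \(q\), so these probabilities sum to at
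most \(1/2\). For good \(y\), the trials at \(S^*\) contribute at least
\(1/(2h)\), by \eqref{eq:cross}. Hence \(y\) lies in the group of a trial at
\(S^*\) with probability at least \(1/(4h)\). The expected number of active
trials at \(S^*\) is at most \(\kappa/(2h)\).

Assume \(X\ne\varnothing\). Let \(N\) be the number of those trials, and let
\(P\) count the members of \(X\) in their groups. The variable
\(P-N|X|/(4\kappa)\) is at most \(|X|\) and has mean at least \(|X|/(8h)\). So it
is at least \(|X|/\sigma\) with probability at least \(1/\sigma\). In that
event \(P\ge|X|/\sigma\) and \(N\le4\kappa\).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:apx}(b)]
Set
\[
  \rho=8\sigma n^{1/4+\varepsilon},\quad
  \Delta=\frac\rho{8\sigma^2},\quad
  \alpha=\frac\Delta{2\kappa}=\frac{4n^{1/2+2\varepsilon}}t,\quad
  \xi=\frac{6n}{t^2}.
\]
Then \(3\lambda/t\le\xi\le\alpha^2\). The logarithmic factor from the rounds is
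absorbed by decreasing \(\varepsilon\).

An attempt makes \(O(1+1/\varepsilon)\) random steps. Each succeeds with
inverse-polynomial probability, given the earlier ones, and we analyze the event
that all succeed. We also use that disjoint sets of size at most \(t\) and total
size \(s\) can be packed, unsplit, into at most \(2s/t+1\) batches.

\smallskip\noindent\emph{Case 1: \(t\le\sqrt n\).}
Here \(\lambda\ge t\). Split \(U\) into at most \(\lambda\) batches and apply
Lemma~\ref{lem:grp} with \(X=Y^*\). This gives a family \(\mathcal A\) of groups
and a set \(X_1\) of at least \(t/\sigma\) good terminals lying in at most
\(4\kappa\) of them.

List the grouped terminals group by group, and cut the list into at most
\(\lambda\) consecutive batches, all but the last of size \(t\). Each group meets
at most \(\lambda/t+2\le\xi\) of these batches. Apply Lemma~\ref{lem:grp} to
them with \(X=X_1\), obtaining a second family \(\mathcal B\).

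Form a bipartite multigraph on \(\mathcal A\) and \(\mathcal B\), with one edge
for each terminal grouped in both. Its degrees are at most \(\lambda\) and its
edge multiplicities at most \(\xi\). At least \(t/\sigma^2=8\kappa\Delta\) good
edges lie on at most \(8\kappa\) vertices. Repeatedly deleting vertices of
degree below \(\Delta\) from that subgraph leaves a nonempty \emph{core}. The
core has only good edges, at most \(8\kappa\) vertices, and minimum degree at
least \(\Delta\).

We maintain a vertex set \(E\) on one side. If \(p\) denotes its number of core
vertices, the invariant is \(1\le|E|\le p^2\). Initially \(E\) is one random
vertex, which we may assume lies in the core. The \emph{bundle} of a vertex
\(z\) on the other side is the set of edges between \(z\) and \(E\). Each bundle
has size at most \(\xi|E|\). At least \(p\Delta\) core edges lie in at most
\(8\kappa\) bundles.

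If \(\xi|E|>t\), split each bundle into at most \(2\xi|E|/t\) batches. Were they
all routable, we would have
\[
  p\Delta\le8\kappa\cdot\frac{2\xi p^2}t\cdot\kappa .
\]
Since \(p\le8\kappa\), this gives
\(\Delta\le128\kappa^3\xi/t=768n/\rho^3\), that is,
\(\rho^4\le6144\sigma^2n\). This is false, so the round ends.

If \(\xi|E|\le t\), pack the bundles, unsplit, into at most
\(2\lambda|E|/t+1\le\xi|E|\) batches. Apply Lemma~\ref{lem:sel} with weight one
on core edges. Replace \(E\) by the set of vertices whose bundles supplied a
sampled edge. Distinct sampled edges come from distinct bundles. Hence \(|E|\)
grows by a factor of at most \(\xi\), and \(p\) by a factor of at least
\(\alpha\). The invariant is preserved. Since \(\alpha\ge n^{2\varepsilon}\) and
\(p\le8\kappa\le n\), this step occurs at most \(1/(2\varepsilon)\) times.

\smallskip\noindent\emph{Case 2: \(\sqrt n<t\le\rho^2/4\).}
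Split \(U\) into at most \(\lambda\le t\) batches and apply Lemma~\ref{lem:sel}
with unit weights. The sample is a batch with at least \(\rho/2>\kappa\) good
terminals, so it is not routable.

\smallskip\noindent\emph{Case 3: \(t>\rho^2/4\).}
Construct \(\mathcal A\) as in Case~1. Its groups have size at most
\(\lambda\le t\). Call a group \emph{rich} if it has at least \(\Delta\) good
terminals. The rich groups contain at least
\(t/\sigma-4\kappa\Delta\ge t/(2\sigma)\) good terminals.

We maintain a subfamily of \(\mathcal A\), initially all of it. Let \(s\) be its
total size and \(p\) the number of good terminals in its rich groups. With
\(K=4\sigma^2n/t^2\), the invariant is
\[
  s\le Kp^2,\qquad p>\kappa,
\]
and it holds initially. If \(s\le t\), the union of the subfamily is a
non-routable batch.

Otherwise, pack the groups, unsplit, into at most \(3s/t\) batches. If all are
routable, then \(p\le3\kappa s/t\le3Kp^2/\rho\), so \(p\ge\rho/(3K)\). Weight
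each good terminal of a rich group \(R\) by \(|R\cap Y^*|\), and all others by
zero. The total weight is at least \(\Delta p\). Apply Lemma~\ref{lem:sel}, and
keep the groups that supplied a sampled terminal. The new values satisfy
\(s'\le3\lambda s/t\le\xi s\) and \(p'\ge\alpha p\). Thus \(s'\le Kp'^2\), and
\[
  p'\ge\frac{\alpha\rho}{3K}
  =\kappa\cdot\frac{\rho^4}{192\sigma^4n}>\kappa .
\]
The invariant is preserved. Since \(\xi<96n/\rho^4<n^{-4\varepsilon}\), we reach
\(s\le t\) within \(\lceil1/(4\varepsilon)\rceil\) steps.
\end{proof}

\begin{remark}[Values of \(g\) do not suffice]
The hard oracle functions of \citet{sf} are separation costs of in-trees. Let
\(n=t^2\) unit-cost leaves feed one vertex of cost \(t\), which feeds \(q\). In
a second instance, a random \(t\)-set \(R\) of leaves first passes through a
vertex of cost \(j=\lceil\log_2n\rceil\). A fixed set of at most \(t\) leaves
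meets \(R\) in more than \(j\) elements with probability at most
\(1/j!=n^{-\omega(1)}\). By monotonicity, the two cost functions therefore agree
on any fixed set with probability \(1-n^{-\omega(1)}\). An algorithm that
chooses \(t\) leaves after polynomially many queries to \(g\) thus pays \(t\)
with high probability, although \(\OPT\le j\). Theorem~\ref{thm:apx} escapes
this bound because it reads the flows themselves.
\end{remark}

\section{Discussion and Conclusion}
\label{sec:end}

\begin{table}[ht]
\centering\footnotesize
\caption{Bounds for PPI, with polynomial factors omitted from running times.
The time lower bounds use Assumption~\ref{ass:f}. The ratio lower bounds are
those of \citet{cdm} and \citet{xu}, and use HDvR.}
\begin{tabularx}{\textwidth}{@{}Xlll@{}}
\toprule
Question & \citet{xu} & Upper bound now & Excluded\\
\midrule
Time, canonical depth two & \(3^w\) & \(2^w\) & \((2-\varepsilon)^w\)\\
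Time, depth three or more & \(3^w\) & \(3^w\) & \((3-\varepsilon)^w\)\\
Ratio, depth \(n^{o(1)}\) & \(\widetilde O(n^{1/2})\) &
  \(O(n^{1/4+\varepsilon})\) & \(n^{1/4-\varepsilon}\)\\
Ratio, any depth & \(\widetilde O(n^{1/2})\) &
  \(\widetilde O(n^{1/3})\) & \(n^{1/4-\varepsilon}\)\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph*{Scope}
Theorem~\ref{thm:tw} concerns exact optimization with \(N^*\) part of the
input. It says nothing about fixed \(N^*\), where PPI is polynomial-time
solvable \citep{xu}. The reduction is deterministic, so the randomized form of
Assumption~\ref{ass:f} also excludes randomized algorithms.

\paragraph*{Open problems}
We have not determined the approximation exponent for unrestricted depth. Depth
enters only through Lemma~\ref{lem:grp}. A version of that lemma with
\(\sigma=n^{o(1)}\) on all DAGs would give exponent \(1/4\) in general. It is
also open whether an algorithm running in time
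\(f(N^*)(3-\varepsilon)^w|I|^{O(1)}\) exists.

\paragraph*{Conclusion}
Under Formula-SAT hardness, all three states of the treewidth algorithm are
needed as soon as the depth reaches three. The square-root approximation is
not optimal. Any hardness result with an exponent above \(1/4\) must use DAGs
of polynomial depth, and none can exceed \(1/3\).

\end{document}
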